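\documentclass[aps,onecolumn,nofootinbib,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\ba}{\bar\alpha}

\begin{document}

\title{One spectrum, many fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discarding low variance principal components has been proposed as a renormalization group for systems without locality. At one loop the outcome is decided by the exponent $\alpha$ of the eigenvalue density: a weak quartic coupling $g>0$ dies away if $\alpha\geq 2$, and approaches a single fixed point if $\alpha<2$. We ask how much of this can hold beyond perturbation theory. We solve, in the limit of many variables, a family of maximum entropy $\phi^4$ models that share the same $g$, the same power--law covariance spectrum, and the same delocalized eigenvectors; they differ only in which eigenvalue goes with which eigenvector. For fixed $\gamma<16(\sqrt2-1)^2$, small $g$, and $4/3\leq\alpha\leq 2+\gamma g^2$, the limiting distribution of a coarse--grained variable can flow to a fixed form with any normalized fourth moment between $3$ and $3g^{-1/5}$, or can cycle forever. Within this family the bound on $\gamma$ is sharp. The non--Gaussian behavior comes from a binary latent variable that the model generates for itself.
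\end{abstract}

\maketitle

\section{Introduction}

When we record from thousands of neurons, or follow the prices of thousands of assets, we seldom know which variables are neighbors. We do know their covariance matrix. Bradde and Bialek suggested that this is enough to construct a renormalization group (RG) \cite{BB}. Principal components analysis (PCA) puts the modes in order, we discard those of smallest variance, and we watch the distribution of what remains. In data from the retina they found that the normalized fourth moment settles onto a plateau well above the Gaussian value of three, and non--Gaussian fixed forms have since been seen in the hippocampus \cite{meshulam}.

The theory behind this procedure is a perturbative analysis of the maximum entropy model with a weak quartic coupling $g$. If the inverse variances of the modes have density $\rho(\lambda)\propto\lambda^{\alpha-1}$, and we keep those with $\lambda\leq\Lambda$, then the one--loop result of Ref \cite{BB} for the rescaled coupling has the form
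\begin{equation}
\frac{d\ln\tilde g}{d\ln\Lambda}=\alpha-2+(\text{a positive coefficient})\times\tilde g .
\label{oneloop}
\end{equation}
Thus $2\alpha$ acts as a dimension. For $\alpha\geq2$ any positive coupling flows to zero, and for $\alpha<2$ there is an analog of the Wilson--Fisher fixed point \cite{WF}. The eigenvectors have dropped out. One might hope to promote this to an exact statement, in which the spectrum and a weak coupling together fix the destination of the flow, or at least confine it to a short list of possibilities.

Here we show by example that no such statement holds for $4/3\leq\alpha\leq2$, nor in a window of width $\sim g^2$ above $\alpha=2$. We fix $g$, every eigenvalue of the covariance matrix, and a basis of delocalized eigenvectors, and we change only the pairing of eigenvalues with eigenvectors. This produces a continuum of fixed distributions, as well as limit cycles. The plateaus lie above three, as in the retina, although to first order a positive $g$ lowers the fourth moment. We also find where the effect disappears within our family of models.

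\section{A note on precedents}

The nonperturbative study of this RG has been pursued with functional methods by Lahoche and colleagues \cite{lahoche,finotello}. They replace the eigenvector--dependent vertex by one that conserves a generalized momentum, and truncate the flow. It is also known, largely from simulations, that units driven by common external variables can display the signatures of a fixed point \cite{nicoletti,morrell}. In the present work the vertex is the original one, nothing is truncated, and there is no external variable.

Three of our ingredients have a history. Di Carlo et al.\ found that maximum entropy models which match the variances of a few projections can be driven to a first order transition, and so become mixtures of two states \cite{dicarlo}; this is the closest precedent for our mechanism. Our free energy resembles the large--$N$ theory of two fields with a nematic coupling \cite{fernandes}, and near $\alpha=2$ its second minimum is of the Coleman--Weinberg type \cite{CW}. Finally, Haar distributed eigenvectors are familiar from spin glasses \cite{MPR,CDL}, where the second moment method was used to compute high temperature free energies \cite{BS}. We need to match a full covariance matrix with an unbounded spectrum, in a model with two phases that are both gapless, and then to follow the coarse--grained distribution to arbitrarily small $\Lambda$.

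\section{Spectra, eigenvectors, and pairings}
\label{model}

The model of Ref \cite{BB} describes $N$ real variables by
\begin{equation}
P(\phi)=\frac1Z\exp\Big[-\frac12\phi^TK\phi-V(\phi)\Big],\qquad V=\frac g{4!}\sum_i\phi_i^4 .
\label{P}
\end{equation}
For $g>0$ this is a regular exponential family, so each positive definite covariance $C$ is produced by exactly one symmetric $K$ \cite{BN}. Call this distribution $P_C$. Among all distributions with $\langle\phi\phi^T\rangle=C$ it minimizes
\begin{equation}
\F(P)=\langle V\rangle_P-\mathcal S(P),
\end{equation}
where $\mathcal S$ is the entropy. We prescribe the spectrum of $C$, since this is what PCA measures. Its eigenvalues will be $1/\lambda_\mu$, with $\lambda_\mu=(\mu/N)^{1/\alpha}$ for $\mu=1,\dots,N$, so that $\rho(\lambda)=\alpha\lambda^{\alpha-1}$ on $(0,1]$. We always take $\alpha\geq4/3$.

To choose eigenvectors, let $N=2M$, group the variables into pairs $\phi_{i\pm}$, and form two ``channels'' $X_1,X_2\in\mathbb R^M$ through $\phi_{i\pm}=(X_{1i}\pm X_{2i})/\sqrt2$. Then
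\begin{equation}
V=\sum_{i=1}^MV_0(X_{1i},X_{2i}),\qquad V_0(\omega_1,\omega_2)=\frac g{48}\left(\omega_1^4+6\omega_1^2\omega_2^2+\omega_2^4\right).
\label{V0}
\end{equation}
Draw independent Haar orthogonal matrices $U_1,U_2$, and write $X_a=U_az_a$. The $N$ coordinates of $z=(z_1,z_2)$ will be the principal components.

It remains to hand out the eigenvalues. A {\em pairing} is a measurable function $\theta:(0,1]\to[0,1]$ with $\int\theta\rho\,d\lambda=1/2$, which gives the share of channel 2. We assign $M$ eigenvalues to each channel, independently of $U_a$, in any way such that their empirical distributions converge to
\begin{equation}
dm_1=2(1-\theta)\rho\,d\lambda,\qquad dm_2=2\theta\rho\,d\lambda .
\end{equation}

Let $\phi^\Lambda$ be the projection of $\phi$ onto modes with $\lambda\leq\Lambda$, and let $v(\Lambda)=\alpha\Lambda^{\alpha-1}/(\alpha-1)$. Sums of squared entries in a row of $U_a$ are beta distributed. Their tail bounds show that, with probability tending to one, the ordered eigenvectors obey $\sum_{\mu\leq k}u_i(\mu)^2=k/N+O(\sqrt k\ln N/N)$ for all $i$ and $k$. Summing by parts,
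\begin{equation}
\max_i\left|\langle(\phi_i^\Lambda)^2\rangle-v(\Lambda)\right|\to0 .
\label{flat}
\end{equation}
So the modes are delocalized, and every site sees the same spectrum.

We follow the distribution of $\phi_i^\Lambda/\sqrt{v(\Lambda)}$ at a uniformly chosen site. Its weak limit as $N\to\infty$, in probability over the basis, is denoted $P_\Lambda$, and the fourth moment of $P_\Lambda$ is $\kappa(\Lambda)$. As in the data analysis of Ref \cite{BB}, a fixed point means a limit of $P_\Lambda$ as $\Lambda\to0$. We write $\G(0,w)$ for a Gaussian of variance $w$.

\medskip
\noindent{\bf Theorem.} {\em Let $\gamma_*=16(\sqrt2-1)^2\approx2.745$.

(a) Fix $0\leq\gamma<\gamma_*$. For all sufficiently small $g>0$, and all $\alpha\in[4/3,\,2+\gamma g^2]$, there is a number $p\in(0,g^{1/5}]$ with the following property. Every measurable $\vartheta:(0,1]\to[0,1]$ agrees near $\lambda=0$ with a pairing for which $P_\Lambda$ exists at all $\Lambda$, has unit variance, and as $\Lambda\to0$ obeys
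\begin{equation}
P_\Lambda=(1-p)\,\G\Big(0,\frac{1-\bar\vartheta}{1-p}\Big)+p\,\G\Big(0,\frac{\bar\vartheta}p\Big)+o(1),
\qquad
\bar\vartheta(\Lambda)=\frac{\alpha-1}{\Lambda^{\alpha-1}}\int_0^\Lambda\vartheta(\lambda)\lambda^{\alpha-2}d\lambda .
\label{main}
\end{equation}
The error vanishes on bounded Lipschitz functions and on every moment.

(b) Fix $\gamma>\gamma_*$. For all sufficiently small $g>0$, all $\alpha\geq2+\gamma g^2$, and every pairing, $P_\Lambda$ exists and tends to $\G(0,1)$ in the same sense.}
\medskip

In particular, Eq (\ref{main}) gives
\begin{equation}
\kappa(\Lambda)=3+\frac{3\,[\bar\vartheta(\Lambda)-p]^2}{p(1-p)}+o(1).
\end{equation}
Constant $\vartheta\in[p,1]$ produces every plateau between $3$ and $3/p\geq3g^{-1/5}$. The choice $\vartheta=[1+\cos(\ln\lambda)]/2$ makes $\bar\vartheta$ a nonconstant periodic function of $\ln\Lambda$, so the flow approaches a limit cycle.

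The proof has three parts. We write down a free energy that depends on only two variables, arrange for it to have two global minima, and show that it describes $P_C$ exactly as $N\to\infty$.

\section{A free energy with two variables}

Consider a single pair. For $q=(q_1,q_2)$ with $q_a>0$, let $\G_q$ be the distribution of independent Gaussians with these variances. Let $\nu_q\propto\exp[-\sum_an_a\omega_a^2-V_0]$, with the $n_a$ chosen to give the same variances. With $D$ the relative entropy, define
\begin{equation}
\Phi(q)=D(\nu_q\|\G_q)+\langle V_0\rangle_{\nu_q},\qquad \Sigma(q)=2\nabla\Phi(q),\qquad q_\pm=\frac{q_1\pm q_2}2 .
\end{equation}
Since $\nu_q$ minimizes $D+\langle V_0\rangle$ at fixed variances, Jensen's inequality and a comparison with $\G_q$ give $gq_+^2/12\leq\Phi\leq gq_+^2/4$. By the implicit function theorem, $\Phi$ is smooth in $(g,q)$ down to $g=0$ when $q$ stays in a compact set. Its second order term is $-1/2$ times the Gaussian variance of the Wick ordered $V_0$, and so
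\begin{equation}
\Phi(q)=\frac g4q_+^2-\frac{g^2}{24}\left(q_+^4+q_-^4\right)+O(g^3),
\label{Phi}
\end{equation}
together with all derivatives in $q$. Notice that $\Phi$ is weakly {\em concave} in $q_-$. The interaction resists changes in the total variance, but favors fluctuations that move variance from one channel to the other.

We now describe candidate solutions. A candidate consists of continuous functions $k_a(\lambda)$ with ${\rm const}\cdot\lambda\leq k_a\leq\lambda$, and of one phase $j=A$ or two phases $j=A,B$. The phases have masses $s^j\in[0,1]^2$ and positive weights $\pi_j$, with $\sum\pi_j=1$ and $\pi_A\geq1/2$. The variance of a mode in phase $j$ is $c_a^j=1/(k_a+s_a^j)$, and we require
\begin{equation}
\sum_j\pi_jc_a^j(\lambda)=\frac1\lambda .
\label{sumrule}
\end{equation}
Put $G_a(s)=\int dm_a/(k_a+s)$, $q_a^j=G_a(s_a^j)$ and $\bar s=s^A-\Sigma(q^A)$. The free energy is
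\begin{equation}
F(q)=\sup_{s_1,s_2\geq0}F(q;s),\qquad
F(q;s)=\Phi(q)+\frac12\sum_a\Big[(\bar s_a-s_a)q_a+\int\ln(k_a+s_a)\,dm_a\Big].
\label{Fdef}
\end{equation}
The maximizing mass $s_a(q_a)$ solves $G_a(s_a)=q_a$ if $q_a<G_a(0)$, and is zero otherwise. It is continuous and nonincreasing. A point is stationary for $F$ when $s(q)=\bar s+\Sigma(q)$, and $q^A$ is stationary by construction.

\medskip
\noindent{\bf Proposition.} {\em There is an absolute constant $\delta_0>0$ for which the following holds. Suppose that the $q^j$ of a candidate are distinct and are exactly the global minimizers of $F$. Suppose also that
\begin{equation}
\int\frac{h\,(c_a^j)^2}{1+hc_a^j}\,dm_a\leq Hh^{1/3}\quad\text{for all }h>0\text{ and all }a,j,
\label{noglass}
\end{equation}
with $g\leq\delta_0$ and $gH^3\leq\delta_0$. Fix $\Lambda$, and let $v_a^j=\int_0^\Lambda c_a^j\,dm_a$ and $f_a^j=v_a^j/q_a^j$. Then, as $N\to\infty$, in probability over the basis, the empirical distribution of the $\phi_i^\Lambda$ in a sample from $P_C$ converges in law to a random distribution. With probability $\pi_j$ this is the distribution of
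\begin{equation}
\zeta^j=\frac1{\sqrt2}\sum_a\Big[f_a^j\omega_a+\sqrt{v_a^j(1-f_a^j)}\;Z_a\Big],
\label{zeta}
\end{equation}
where $\omega\sim\nu_{q^j}$ and the $Z_a$ are independent standard Gaussians.}
\medskip

We prove this in Sec \ref{exact}. First we record two properties of every candidate at small $g$.

{\em The minimizers lie in a fixed square.} We can write
\begin{equation}
F(q)-F(q^A)=\left[\Phi(q)-\Phi(q^A)-\nabla\Phi(q^A)\cdot(q-q^A)\right]+I_1(q_1)+I_2(q_2),
\label{split}
\end{equation}
where
\[
2I_a(q_a)=\sup_{s\geq0}\Big[\int\ln\frac{k_a+s}{k_a+s_a^A}\,dm_a-(s-s_a^A)q_a\Big]\geq0 .
\]
Because $1/2\leq c_a^A\leq2/\lambda$, we have $q^A\in[1/2,16]^2$. The bracket in Eq (\ref{split}) is at least $g[q_+^2/12-O(1+q_+)]$, which is positive for large $q_+$ and is never below $-O(g)$. Taking $s=s_a^A+1$ gives $2I_a\geq\ln(3/2)-q_a$. Hence $F>F(q^A)$ outside a square $\mathcal R=[1/4,R_0]^2$, with $R_0\geq16$ an absolute constant. The minimum of $F$ is therefore attained, at stationary points in $\mathcal R$.

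{\em Stationary points differ by an exchange of variance.} Take two distinct stationary points in $\mathcal R$, with differences $\delta q$ and $\delta s=\delta\Sigma$. Equation (\ref{Phi}) gives
\[
\delta s_1+\delta s_2=g\,\delta q_++O(g^2|\delta q|),\qquad \delta s_1-\delta s_2=O(g^2|\delta q|).
\]
If both $\delta q_a\geq0$, the first relation makes $\delta s_1+\delta s_2$ positive, contradicting the monotonicity of $s_a(q_a)$. The case in which both $\delta q_a\leq0$ is the same. So $\delta q_1\delta q_2<0$, and it follows that
\begin{equation}
\delta s_1\,\delta s_2\leq0,\qquad|\delta s|=O(g^2|\delta q|),\qquad\delta q_2=-[1+O(g)]\,\delta q_1 .
\label{exchange}
\end{equation}

\section{Can two phases coexist?}
\label{coexist}

We now construct a two--phase candidate for part (a) and verify the hypotheses of the Proposition. It is enough to succeed eventually along every sequence with $g\to0$, $4/3\leq\alpha\leq2+\gamma g^2$, and $\alpha\to\ba\in[4/3,2]$, where $\vartheta$ may vary along the sequence. All limits in this section refer to such a sequence.

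\subsection{The scale of the instability}

Start with a reference pairing that gives channel 1 all modes below $\lambda_m=2^{-1/\alpha}$. Its channel variances $q^0_a=\int dm_a/\lambda$ have
\[
q_-^0=b(\alpha)=\frac{\alpha(2^{1/\alpha}-1)}{\alpha-1},\qquad 4b(2)^2=\gamma_* .
\]
By Eq (\ref{Phi}), the Jacobian of $\Sigma$ at $q^0$ has entries $(g/4)[1+O(g)]$ and determinant $-(g^3b^2/4)[1+O(g)]$. Averaging the Jacobian along a segment within distance $d=o(1)$ of $q^0$ changes these quantities by a relative amount $O(d)$. For the ends of such a segment we can therefore write
\begin{equation}
-\delta q_1=\chi_{11}\delta\Sigma_1-\chi_{12}\delta\Sigma_2,\qquad
\delta q_2=\chi_{12}\delta\Sigma_1-\chi_{22}\delta\Sigma_2 .
\label{linear}
\end{equation}
This relation is invertible, with $\chi_{ab}=\chi^0_{ab}[1+O(d)]$ and $\chi_{ab}^0=[1+O(g)]/(gb)^2$. We abbreviate $\chi=\chi^0_{11}$.

Giving a mass $s$ to the reference channel 1 lowers its variance by
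\[
x_0(s)=\int_0^{\lambda_m}2\alpha\lambda^{\alpha-2}\frac s{\lambda+s}\,d\lambda .
\]
The ratio $x_0(s)/s$ decreases from $x_0'(0)$ to zero. If $\alpha\leq2$ then $x_0'(0)=\infty$. If $\alpha>2$ then $x_0'(0)=[4+o(1)]/(\alpha-2)$, so that $\chi/x_0'(0)\leq\gamma/\gamma_*+o(1)<1$. In either case we can define $\Delta$, $Y$ and $\epsilon$ by
\begin{equation}
x_0(\Delta)=\chi\Delta=Y,\qquad\epsilon=\Delta^{\alpha-2}/\chi,\qquad\text{so that}\quad\Delta^{\alpha-1}=\epsilon Y .
\end{equation}
Both $\Delta$ and $Y$ tend to zero. Since $1/\epsilon=\int_0^{\lambda_m/\Delta}2\alpha u^{\alpha-2}du/(1+u)$, we have $\epsilon\to\bar\epsilon=\sin[\pi(2-\ba)]/(2\pi\ba)<1$.

The case $\ba=2$, where $\bar\epsilon=0$, needs two more estimates. First, $x_0(s)=O(s^{1-\delta})$ for every $\delta>0$, so $\Delta$ and $Y$ are smaller than any power of $g$. Second, $\Delta^{\alpha-2}$ is bounded below. This is clear for $\alpha\leq2$, and for $\alpha>2$ it follows from
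\[
x_0'(0)-\chi=\int_0^{\lambda_m}2\alpha\lambda^{\alpha-3}\frac\Delta{\lambda+\Delta}\,d\lambda=O\big(\Delta^{\alpha-2}x_0'(0)\big).
\]
Thus $\epsilon\geq{\rm const}\cdot g^2$. For every $\ba$, then, $Y=o(\epsilon)$.

Substituting $\lambda=\Delta u$, we find, locally uniformly in $\sigma\geq0$,
\begin{equation}
\frac{x_0(\Delta\sigma)-\chi\Delta\sigma}{\Delta^{\alpha-1}}\to\xi(\sigma)
=2\ba\,\sigma(1-\sigma)\int_0^\infty\frac{u^{\ba-2}\,du}{(u+\sigma)(u+1)}
=\beta\,\frac{\sigma^{\ba-1}-\sigma}{2-\ba},
\label{xi}
\end{equation}
where $\beta=(2-\ba)/\bar\epsilon$. At $\ba=2$ this means $\beta=4$ and $\xi=-4\sigma\ln\sigma$. The function $\xi$ is strictly concave, vanishes at $0$ and $1$, and obeys
\begin{equation}
\sigma+\bar\epsilon\,\xi(\sigma)=\sigma^{\ba-1},\qquad
2\int_0^\sigma\xi-\sigma\xi(\sigma)=\frac\beta\ba\sigma^{\ba}.
\label{ident}
\end{equation}
Set $\sigma_*=(\ba/2)^{1/(2-\ba)}$, which is $e^{-1/2}$ at $\ba=2$. Then
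\begin{equation}
\tau_*\equiv\xi(\sigma_*)=\beta\sigma_*/\ba,\qquad\xi'(\sigma_*)=-\beta/\ba<0,\qquad\eta_*\equiv\sigma_*^{\ba-1}.
\label{star}
\end{equation}

\subsection{The candidate}

Let $(\sigma_0,\tau_0,\eta_0)$ range over a small closed ball around $(\sigma_*,\tau_*,\eta_*)$. All estimates will be uniform on this ball. Choose
\begin{equation}
\pi_B=p=g^{1/5}\epsilon^3,\qquad s^A=(0,t_0),\qquad s^B=(s_0,0),\qquad s_0=\Delta\sigma_0,\qquad t_0=\epsilon\Delta\tau_0 .
\end{equation}
Thus channel 1 is gapless in phase $A$, and channel 2 is gapless in phase $B$. Note that $p$ depends only on $\alpha$ and $g$.

For the pairing, take $\theta=\vartheta$ on $(0,\ell_0]$, $\theta=1$ on $(\ell_0,\ell]$, $\theta=0$ on $(\ell,\lambda_m']$, and $\theta=1$ on $(\lambda_m',1]$. The break points are fixed by
\[
\ell_0^{\alpha-1}=p^2Y,\qquad\int_0^\ell\frac{dm_2}\lambda=pY\eta_0,\qquad\int\theta\rho\,d\lambda=\frac12 .
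\]
Then $\lambda_m'=\lambda_m+O(\ell^\alpha)$ and $\ell^{\alpha-1}=O(pY)$. Since $(\ell/\Delta)^{\alpha-1}=O(p/\epsilon)=O(g^{1/5}\epsilon^2)$, we have $\ell=o(t_0)$.

The sum rule (\ref{sumrule}) determines $k_1$ and $k_2$ uniquely. Dropping one of its terms, or applying Jensen's inequality, gives
\begin{equation}
0\leq\lambda-k_1\leq p\min(\lambda,s_0),\qquad\max(p\lambda,\lambda-t_0)\leq k_2\leq\lambda .
\label{kbounds}
\end{equation}
The responses of the two channels are $x(s)=G_1(0)-G_1(s)$ and $y(t)=G_2(t)-G_2(t_0)$.

The function $x$ is concave. It obeys $x(s)=O(s^{1/3})$, and if $\ba=2$ it obeys $x(s)=O(s^{1-\delta})$ for every $\delta>0$. For $s=O(\Delta)$, replacing $k_1$ by $\lambda$ changes $x(s)$ by at most a constant times
\[
p\int_0^1\lambda^{\alpha-3}\min(\lambda,\Delta)\min(1,\Delta/\lambda)\,d\lambda=O(p\Delta^{\alpha-1}),
\]
and returning to the reference pairing changes it by $O(pY)=o(\Delta^{\alpha-1})$. Therefore
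\begin{equation}
x(\Delta\sigma)=\chi\Delta\sigma+\Delta^{\alpha-1}[\xi(\sigma)+o(1)].
\label{x}
\end{equation}
By concavity we may also differentiate this relation, on compact subsets of $\sigma>0$.

In channel 2, the modes above $\lambda_m'$ contribute $O(t_0)=o(Y)$ to $y(0)$, and $O(1)$ to $y'$. Below $\ell$, the sum rule gives $1/k_2-1/(k_2+t_0)=[1+O(\ell/t_0)]/(p\lambda)$, and these modes contribute at most $2\ell^\alpha/t^2$ to $|y'(t)|$. Since $\ell^\alpha/t_0^2=o(pY/t_0)=o(\chi)$,
\begin{equation}
y(0)=Y[\eta_0+o(1)],\qquad\sup_{t\geq\delta t_0}|y'(t)|=o(g^{-2})\quad\text{for each fixed }\delta>0 .
\label{y}
\end{equation}
It follows that $\int_0^{t_0}y(t)\,dt=o(Yt_0)=o(\Delta^\alpha)$. Also, $q^B-q^A=O(Y)$ and $(1-p)q^A+pq^B=q^0+O(pY)$, so both phases are within $O(Y)$ of $q^0$.

Finally, consider any point $q=q^A+(-x,y)$ with $x\geq0$ and $0\leq y=O(Y)$. Suppose that its masses are $s=\Delta\sigma\leq2\Delta$ and $t\leq t_0$. From the definition of $I_a$,
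\[
2I_1=sx-\int_0^sx(s')\,ds',\qquad2I_2=(t_0-t)y-\int_t^{t_0}y(t')\,dt' .
\]
Third derivatives of $\Phi$ are $O(g^2)$, so the bracket in Eq (\ref{split}) is $\delta q\cdot\delta\Sigma/4+O(g^2Y^3)$, and $g^2Y^3=O(\Delta^\alpha Y/\epsilon)=o(\Delta^\alpha)$. Using $\delta s=(s,t-t_0)$ and Eqs (\ref{ident}, \ref{x}), we obtain
\begin{equation}
4[F(q)-F(q^A)]-\delta q\cdot(\delta\Sigma-\delta s)=(t_0-t)y-\frac\beta\ba\sigma^{\ba}\Delta^\alpha+o(\Delta^\alpha).
\label{deltaF}
\end{equation}

\subsection{Tuning to coexistence}

Take $q=q^B$, and use the coefficients $\chi_{ab}$ of the segment from $q^A$ to $q^B$. Because $\chi_{11}=\chi[1+o(\epsilon)]$, Eqs (\ref{x}--\ref{deltaF}) give
\begin{align*}
e_1&=[x(s_0)-\chi_{11}s_0-\chi_{12}t_0]/\Delta^{\alpha-1}&&\to\ \xi(\sigma_0)-\tau_0,\\
e_2&=[y(0)-\chi_{12}s_0-\chi_{22}t_0]/Y&&\to\ \eta_0-\sigma_0-\bar\epsilon\tau_0,\\
e_3&=\{4[F(q^B)-F(q^A)]-\delta q\cdot(\delta\Sigma-\delta s)\}/\Delta^\alpha&&\to\ \tau_0\eta_0-\beta\sigma_0^{\ba}/\ba .
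\end{align*}
By Eq (\ref{linear}), $e_1=e_2=0$ says that $\delta\Sigma=\delta s$, so that $q^B$ is stationary. Then $e_3=0$ says that $F(q^B)=F(q^A)$.

If we eliminate $\tau_0$ and $\eta_0$ from the limiting equations, the third becomes $\sigma_0^{\ba-1}[\xi(\sigma_0)-\beta\sigma_0/\ba]=0$. By Eq (\ref{star}), this has a simple root at $\sigma_*$. So the limiting map has a single nondegenerate zero in our ball. The maps $(e_1,e_2,e_3)$ are continuous and converge uniformly, so by invariance of the Brouwer degree they eventually have zeros, which converge to $(\sigma_*,\tau_*,\eta_*)$. We fix the parameters at such a zero.

\subsection{There are no other minima}

Let $q=q^A+(-x,y)\neq q^A$ be a global minimizer, with masses $(s,t)$. If $t\geq\delta t_0$ for a fixed $\delta>0$, then Eqs (\ref{exchange}, \ref{y}) give $|y|=o(g^{-2})|t-t_0|=o(|y|)$, which is impossible. Thus $t=o(t_0)$. It follows that $y$, $x$ and $s$ are positive, and that $x=x(s)$.

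Next, Eq (\ref{exchange}) gives $s=O(g^2x(s))$. With our power--law bounds on $x(s)$, this shows that $x\to0$, and that when $\ba=2$ it does so faster than any power of $g$. So Eq (\ref{linear}) applies with $d=o(\epsilon)$, and gives
\[
x(s)=\chi s[1+o(\epsilon)]+\chi t_0[1+o(1)].
\]
In particular $x(s)/s\geq\chi-o(\Delta^{\alpha-2})$. Since $x(s)/s$ is decreasing and $\xi(2)<0$, we must have $\sigma=s/\Delta\leq2$. Equations (\ref{exchange}, \ref{ident}, \ref{x}) now give $\xi(\sigma)=\tau_*+o(1)$ and $y=Y[\sigma^{\ba-1}+o(1)]$, and Eq (\ref{deltaF}) becomes
\[
4[F(q)-F(q^A)]/\Delta^\alpha=\frac\beta\ba\,\sigma^{\ba-1}(\sigma_*-\sigma)+o(1).
\]
The equation $\xi=\tau_*$ has two positive roots, and $\sigma_*$ is the larger because $\xi'(\sigma_*)<0$. Near the smaller root we would have $F(q)>F(q^A)$. Hence $\sigma\to\sigma_*$.

Suppose that $q\neq q^B$, and take differences between these two stationary points. Both have positive mass in channel 1, so $\delta s_1\neq0$. Equations (\ref{exchange}, \ref{linear}) give
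\[
-\delta q_1/\delta s_1\geq\chi_{11}=\chi+o(\Delta^{\alpha-2}).
\]
But the left side is a difference quotient of $x$, equal to $\chi+\Delta^{\alpha-2}[\xi'(\sigma_*)+o(1)]$. This contradicts $\xi'(\sigma_*)<0$. The global minimizers are exactly $q^A$ and $q^B$.

It remains to check Eq (\ref{noglass}), whose integrand increases with $c$. By Eq (\ref{kbounds}), $c_a^j\leq2/\lambda$ on the support of $m_a$, except for the modes of channel 2 below $\ell$ in phase $B$, where $c\leq1/(p\lambda)$. For $\alpha\geq4/3$ we have $\int_0^1\lambda^{\alpha-2}h\,d\lambda/(\lambda+h)=O(h^{1/3})$, so we can take $H=O(p^{-4/3})$. If $\ba<2$, this gives $gH^3=O(g^{1/5})$. If $\ba=2$, we instead bound the integrand for the exceptional modes by $h^{1/3}c^{4/3}$. They then contribute $O(p^{-4/3}\ell^{\alpha-4/3})=o(1)$ to $H$, because $p\geq g^7$ while $\ell$ is smaller than any power of $g$. In both cases $gH^3\to0$.

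\section{Is the free energy exact?}
\label{exact}

We now prove the Proposition. In this section $g$ and the candidate are fixed, and $M\to\infty$. Let $F_*=\min F$, and let $\bar K$ be diagonal in the coordinates $z$, with entries $k_a(\lambda)+\bar s_a$. We do not assume that $\bar K$ is the kernel of $P_C$. We will build a trial distribution with covariance exactly $C$, and use it to show that $P_C$ must live where $\exp[-z^T\bar Kz/2-V]$ has its weight.

\subsection{Averages over the basis}

We use the local limit theorem in the following form \cite{BR,BNC}. Let $T\in\mathbb R^n$ be the statistic of a regular minimal exponential family, with parameters in a compact set on which the characteristic function is uniformly $O(|k|^{-1/2})$. Then the mean of $M$ independent samples has density
\[
(M/2\pi)^{n/2}(\det{\rm Cov}\,T)^{-1/2}[1+O(1/M)]
\]
at its expectation, uniformly in the parameters. Our statistics are linearly independent quadratic forms in variables with smooth, rapidly decaying densities. The required decay follows from van der Corput's lemma, applied along the leading eigenvector of $k\cdot T$.

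Let $A_M(q)$ be the average of $e^{-V}$ over the spheres $|X_a|^2=Mq_a$. For $T=(\omega_1^2,\omega_2^2)$, the ratio of the densities of the sample mean at $q$, under $\nu_q$ and under $\G_q$, is exactly $e^{M\Phi(q)}A_M(q)$. Thus
\begin{equation}
A_M(q)=e^{-M\Phi(q)}\left(\frac{\det{\rm Cov}_{\G}T}{\det{\rm Cov}_\nu T}\right)^{1/2}[1+O(1/M)].
\label{AM}
\end{equation}

Now take two points $z,z'$ on these spheres, with overlaps $r_a=z_a\cdot z_a'/M$, and write $|r|=\max_a|r_a|$. Define
\[
\Psi(r)=\mathbb E_U\big[e^{-V(Uz)-V(Uz')}\big]/A_M(q)^2 .
\]
For $|r_a|\leq q_a/2$, the analog of Eq (\ref{AM}) holds for the numerator. It uses the six statistics $\omega_a^2$, $\omega_a'^2$, $\omega_a\omega_a'$, and a two--replica function $\Phi_2(q,r)$ defined in the same way as $\Phi$. Everything is smooth, and even in each $r_a$.

At $r=0$ the replicas are independent. The product $\omega_a\omega_a'$ is then uncorrelated with the other five statistics, and has variance $q_a^2$ with or without the interaction. This has two consequences. The determinants cancel in $\Psi(0)$. Moreover, the Hessian of $\Phi_2$ is the difference of the two inverse covariance matrices of the statistics, so its $r$ block vanishes at $r=0$. Since $\Phi_2\equiv0$ at $g=0$, Taylor's theorem gives $|\Phi_2-2\Phi|\leq C_0g|r|^4$. Here $C_0$ is an absolute constant, for $q$ in a fixed neighborhood of $\mathcal R$.

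For larger overlaps we use $\Psi\leq1/A_M$ and $\Phi=O(g)$, enlarging $C_0$ if necessary. For all $r$, then,
\begin{equation}
|\Psi(r)-1|=O\big(M^{-1}+|r|^2+M|r|^4\big)\,e^{C_0gM|r|^4}.
\label{Psi}
\end{equation}

\subsection{A trial distribution with the right covariance}

Fix a phase $j$ and a large number $L$, and truncate the variances to $\tilde c=\min(c_a^j,L)$. Let $\G$ be the Gaussian distribution of $z$ with these variances. Let $w=\tilde c^{-1/2}z$ be the whitened vector, and let $q_a$ be the mean of $\tilde c$ in channel $a$. Let $\mathcal T$ be the event that $|z_a|^2/M$ is within $M^{-1/3}$ of $q_a$ for both channels, and that $|w|^2/N$ is within $M^{-1/3}$ of one. Its complement has probability smaller than any power of $M$. Writing $\hat z$ for $z$ rescaled onto the spheres, define
\[
W(z)=\mathbf 1_{\mathcal T}\,e^{-V(U\hat z)}/A_M(q),\qquad\mathcal Z=\int W\,d\G,\qquad\Omega=\mathcal Z^{-1}\int ww^TW\,d\G .
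\]

Let $r$ be the overlap of $\hat z$ and $\hat z'$, for independent samples from $\G$. We claim that, for some $c_L>0$, all large $M$, and all $x\geq0$,
\begin{equation}
{\rm Prob}\big(z,z'\in\mathcal T,\ |r|\geq x\big)\leq4\exp\Big[-M\Big(c_Lx^2+\frac{x^4}{100H^3}\Big)\Big].
\label{tail}
\end{equation}
For $x$ below a small constant this follows from Bernstein's inequality, since the variances are bounded. For larger $x$, note that $(z_a\pm z_a')/\sqrt2$ each have the distribution of $z_a$. On the event in question, one of these four vectors has squared norm at most $M[q_a-x+o(1)]$. We apply Chernoff's bound with parameter $h/2$, and use $hc-\ln(1+hc)\leq h^2c^2/(1+hc)$ together with Eq (\ref{noglass}). Each of the four probabilities is at most
\[
\exp\big\{-\tfrac12Mh\,[x-Hh^{1/3}-o(1)]\big\}.
\]
At $h=(x/2H)^3$ the rate is $x^4/(32H^3)-o(1)$, which proves the claim.

Choose $\delta_0\leq1/(200C_0)$. Integrating the square of Eq (\ref{Psi}) against Eq (\ref{tail}) gives
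\begin{equation}
\mathbb E\big[(\Psi-1)^2;\ z,z'\in\mathcal T\big]=O(M^{-2}).
\label{second}
\end{equation}
Thus $\mathbb E_U\mathcal Z$ and $\mathbb E_U\mathcal Z^2$ both tend to one. We also learn about the covariance. The kernel
\[
\Xi={\rm Tr}[(ww^T-I)(w'w'^T-I)]=(w\cdot w')^2-|w|^2-|w'|^2+N
\]
has Gaussian mean zero and second moment $O(N^2)$. By Eq (\ref{second}) and the Cauchy--Schwarz inequality,
\[
\mathbb E_U\big[\mathcal Z^2\,{\rm Tr}(\Omega-I)^2\big]=\mathbb E\big[\Psi\,\Xi;\ z,z'\in\mathcal T\big]=O(1).
\]
So ${\rm Tr}(\Omega-I)^2$ is bounded in probability. The estimates that follow hold in probability over $U$.

We repair the remaining error in the covariance. Let $R=\min(I,\Omega^{-1/2})$, defined on the eigenvalues of $\Omega$. Under $W\,d\G/\mathcal Z$ we have $\langle|(R-I)w|^2\rangle\leq{\rm Tr}(\Omega-I)^2$. The event $|(R-I)w|^2\leq N^{1/4}$ therefore has probability $\varpi=1-o(1)$. Conditioning on it gives a distribution $P'$ with
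\[
D(P'\|\G)+\langle V(U\hat z)\rangle_{P'}=-\ln(A_M\mathcal Z\varpi)=M\Phi(q)+o(M).
\]
On $\mathcal T$ we have $|w|^2=N+o(N)$ and, by Eq (\ref{V0}), $V(Uz)\leq[1+o(1)]V(U\hat z)$. Hence
\[
\F(P')\leq M\Phi(q)-\mathcal S(\G)+o(M),\qquad\langle V\rangle_{P'}=O(M).
\]

Now replace $w$ by $\sqrt\varpi Rw$. The new matrix of second moments is at most $R\Omega R\leq I$, and has trace $N-o(N)$. The entropy changes by $o(M)$, since $|\ln\det R|\leq[N\,{\rm Tr}(\Omega-I)^2]^{1/2}$. The $\ell^4$ norm of $\phi$ grows by at most $\sqrt LN^{1/8}$, so $\langle V\rangle$ grows by $o(M)$.

Finally, add an independent centered Gaussian vector, with covariance $\Gamma\geq0$ chosen to bring the second moments to exactly $C^j={\rm diag}(c_a^j)$. This cannot lower the entropy. In the basis of sites, $\Gamma_{ii}\leq C_{ii}/\pi_j$ is bounded by Eq (\ref{flat}), and ${\rm Tr}\,\Gamma/M\to0$ as $M\to\infty$ and then $L\to\infty$. So $\sum_i\Gamma_{ii}^2/M\to0$ in the same limit, and Minkowski's inequality shows that the increase in $\langle V\rangle/M$ vanishes. Letting $L\to\infty$ slowly, we obtain a distribution $P^j$ with second moments $C^j$ and
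\[
\F(P^j)\leq M\Big[\Phi(q^j)-\frac12\sum_a\int\ln(2\pi e\,c_a^j)\,dm_a\Big]+o(M).
\]

The mixture $\sum_j\pi_jP^j$ has second moments $C$, by Eq (\ref{sumrule}), and $\F$ is convex. Also ${\rm Tr}\,\bar KC^j/M\to\sum_a[1+(\bar s_a-s_a^j)q_a^j]$. Since $F(q^j;s^j)=F_*$ for each phase, and $P_C$ minimizes $\F$,
\begin{equation}
\F(P_C)+\tfrac12{\rm Tr}\,\bar KC\leq M(F_*-\ln2\pi)+o(M).
\label{upper}
\end{equation}

\subsection{Where the weight lies}

For a set $\mathcal B$ of configurations, possibly depending on $U$, let $Z(\mathcal B)=\int_{\mathcal B}\exp[-z^T\bar Kz/2-V(Uz)]\,dz$. Suppose first that, on $\mathcal B$, the squared radii $|z_a|^2/M$ are within a small distance $\delta$ of $q_a$. Then, for any masses $s_a\geq0$,
\begin{equation}
\mathbb E_UZ(\mathcal B)\leq(2\pi)^Me^{-M[F(q;s)-O(\delta)-o(1)]}\;{\rm Prob}_{q,s}(\mathcal B).
\label{first}
\end{equation}
Under ${\rm Prob}_{q,s}$, the vector $z$ is Gaussian with variances $1/(k_a+s_a)$. The directions of $X_1$ and $X_2$ are those of an independent sample from $\nu_q^{\otimes M}$. Each $U_a$ is Haar distributed subject to mapping the direction of $z_a$ to that of $X_a$.

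To see Eq (\ref{first}), note that replacing $\bar s$ by $s$ in the quadratic form multiplies the weight by a function of the radii alone. Together with the Gaussian normalization, this accounts for the sum in Eq (\ref{Fdef}). For fixed $z$, the directions of the $X_a$ are uniform under the Haar measure. Their density under $\nu_q^{\otimes M}$, relative to uniform, is at least $\exp\{M\Phi(q)-V(X)-M[O(\delta)+o(1)]\}$. This last bound comes from keeping only squared radii in $[q_a-2\delta,q_a-\delta]$, since $V$ increases with each radius.

Fix a bounded Lipschitz function $\psi$ and a tolerance $\delta'>0$. Call a configuration {\em good} if, for some $j$, its squared radii are within $\delta$ of $q^j$, and $N^{-1}\sum_i\psi(\phi_i^\Lambda)$ is within $\delta'$ of $\mathbb E\psi(\zeta^j)$. We bound the weight of the bad configurations in three regions.

Near $q^j$, use Eq (\ref{first}) with $s=s^j$. The discarded modes have bounded variances, so their squared norm concentrates exponentially. Since the total is pinned, $|z_a^\Lambda|^2/M$ is then close to $v_a^j$. Conditional on $z$ and $X$, and with $f_a=|z_a^\Lambda|^2/|z_a|^2$,
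\[
U_az_a^\Lambda=f_aX_a+|z_a^\Lambda|\sqrt{1-f_a}\;\mathbf n_a,
\]
where the $\mathbf n_a$ are independent uniform unit vectors orthogonal to $X_a$. We may replace $X$ by the sample from $\nu_{q^j}^{\otimes M}$, and $\sqrt M\mathbf n_a$ by a standard Gaussian vector. The errors in $\ell^2$ are an arbitrarily small multiple of $\sqrt M$ if $\delta$ is small, except with exponentially small probability. The two sites in a pair then both have the distribution (\ref{zeta}), by the sign symmetry of $\nu_q$. Hoeffding's inequality shows that the bad event has probability at most $e^{-c'M}$, with $c'>0$ independent of small $\delta$. We choose $\delta$ so that $c'$ exceeds the $O(\delta)$ term in Eq (\ref{first}).

Near any other $q$, use $s=s(q)$, for which $F(q;s)>F_*$, and a sufficiently small neighborhood. Finitely many such neighborhoods cover any compact set of radii away from the $q^j$.

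Very large radii have negligible weight, because $V\geq Mgq_+^2/12$ and $\bar K$ is bounded below. With the radii bounded above, the region in which one of them is very small has negligible volume.

Markov's inequality now gives, for some $c''>0$ and with probability tending to one,
\[
Z({\rm bad})\leq(2\pi)^Me^{-M(F_*+c'')},\qquad Z(\mathbb R^N)\leq(2\pi)^Me^{-MF_*+o(M)},
\]
where the second bound uses the same covering with $\delta\to0$. Apply the Gibbs variational inequality to $P_C$ conditioned on the good and on the bad set. This yields
\[
\F(P_C)+\tfrac12{\rm Tr}\,\bar KC\geq M(F_*-\ln2\pi)+c''M\,P_C({\rm bad})-\ln2-o(M).
\]
Comparison with Eq (\ref{upper}) shows that $P_C({\rm bad})\to0$.

It remains to find the weights of the phases. Comparing $P_C$ with the Gaussian of covariance $C$, which has larger entropy, gives $\langle V\rangle_{P_C}\leq(g/8)\sum_iC_{ii}^2=O(M)$. The squared radii thus have bounded second moments. They concentrate on the points $q^j$, and their mean tends to $\sum_j\pi_jq^j$ by Eq (\ref{sumrule}). A distribution on at most two distinct points is determined by its mean, so the weights are $\pi_j$. Since $\psi$ and $\delta'$ were arbitrary, the Proposition follows.

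\section{Following the flow}

We can now finish the proof of the Theorem. The variable $\zeta^j$ has variance $(v_1^j+v_2^j)/2$. By the sum rule these variances average to $v(\Lambda)$, so $P_\Lambda$ has unit variance. As $\Lambda\to0$ we have $f_a^j=O(v)$. After dividing by $\sqrt v$, the terms $f_a^j\omega_a$ vanish in every moment, and each phase separately becomes Gaussian.

For part (a), use the candidate of Sec \ref{coexist} and take $\Lambda<\ell_0$. The massive channels have $v_1^B,v_2^A=O(\Lambda^\alpha)=o(v)$. The sum rule then forces
\[
(1-p)\,v_1^A=2(1-\bar\vartheta)v+o(v),\qquad p\,v_2^B=2\bar\vartheta v+o(v),
\]
and this is Eq (\ref{main}).

For part (b), take any pairing, and the one--phase candidate with $k_a=\lambda$ and $s^A=0$. Bounding the integrand by $h^{1/3}\lambda^{-4/3}$ shows that Eq (\ref{noglass}) holds with $H=6$. Suppose that, along a sequence $g\to0$, there is a second stationary point in $\mathcal R$. By Eq (\ref{exchange}), one channel has lost a variance $x>0$ and acquired a mass $s=O(g^2x)$, while the other has gained variance and remains massless. Since $x\leq6s^{1/3}$, we have $x\to0$. Using Eq (\ref{Phi}) for $\Sigma_1-\Sigma_2$, and then the concavity of the response, we find
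\[
s=g^2\big[(q_-^A)^2+o(1)\big]x,\qquad x\leq s\int_0^1\frac{2\rho\,d\lambda}{\lambda^2}=\frac{2\alpha s}{\alpha-2}.
\]
The reference pairing maximizes the imbalance between the channels, so $|q_-^A|\leq b(\alpha)\leq2$. Thus $\alpha-2\leq2\alpha g^2[b(\alpha)^2+o(1)]$. This forces $\alpha\to2$, and then $\alpha-2\leq[\gamma_*+o(1)]g^2$, contradicting $\gamma>\gamma_*$. So $q^A$ is the only minimizer, the Proposition applies, and the flow is to a Gaussian. The proof is complete.

\section{What is settled, and what is not}

Bradde and Bialek anticipated that giving up locality would allow more kinds of fixed points \cite{BB}. In their own minimal model there is a continuum of them, at a single spectrum and a single weak coupling, and a fixed point need not be reached at all. No improvement of Eq (\ref{oneloop}) that uses only $g$ and the eigenvalues can predict $P_\Lambda$ throughout the range of part (a), and assuming delocalization does not help. At $\alpha=2$ this contrasts with the nearest neighbor $\phi^4$ ferromagnet in four dimensions, whose critical scaling limits are Gaussian \cite{ADC}.

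Intrinsic criticality and latent variables are often treated as rival explanations for scaling in neural data \cite{morrell,NNS}. Our examples have both. The label $A$ or $B$ is a latent variable, but it arises from maximizing the entropy, and each of its values selects a gapless phase. Coexistence requires a finely tuned $K$, and the requirement of matching $C$ supplies this tuning, as it does in Ref \cite{dicarlo}.

There are limits to what we have shown. Our moments are those of the distribution at $N=\infty$; we have not proved that the fourth moments at finite $N$ converge to them. The plateaus are reached at very small $\Lambda$, and we do not propose this construction as a model of the retina. The restriction $\alpha\geq4/3$ enters through Eq (\ref{noglass}), and smaller $\alpha$ would need a different argument. Finally, part (b) agrees with power counting at fixed $\alpha>2$ and small $g$, but it concerns only our family of eigenvectors. We leave open whether some other delocalized basis can defeat the spectrum there as well.

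\end{document}
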